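\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}

\begin{document}
\title{A Universal Mix: Near-Optimal Anonymity for Arbitrary Traffic at a Doubly Logarithmic Cost in Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Mix with $N$ inputs and $M$ outputs tries to hide its routing from an eavesdropper who sees all packet timings. The routing has an arbitrary known prior, and the traffic is an arbitrary process independent of the routing. We give a lower bound on the information leaked in $t$ slots by any lossless Mix with deadline $T$, even one that knows all future arrivals. We then construct a deterministic online Mix that uses no traffic statistics and leaks at most $1+\epsilon$ times this bound, plus $1/N$ bits, with deadline $O(\epsilon^{-1}T\log\log n)$, where $n=MNt$. Its running time is polynomial in the number of possible routings, which can be exponential in $N$. The longer deadline is unavoidable: in the worst case, staying within any constant factor of the bound requires stretching the deadline by $\Omega(\log\log n/\log\log\log n)$. Our Mix also competes with Mixes that drop or add a bounded number of packets per window, at a proportionally larger average overhead. Finally, we consider Bernoulli inputs of a fixed rate, routed uniformly to two outputs, with a fixed deadline $T\ge8$. Every lossless Mix that ignores destinations when scheduling is broken in $O(N)$ slots. Ours keeps almost full anonymity for any $o(N^2/\log N)$ slots, and no lossless Mix lasts beyond $O(N^2)$.
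\end{abstract}

\section{Introduction}
Encryption hides what a packet contains, but not when it is sent. An eavesdropper who records the timings on the links of a router can correlate them and learn who is talking to whom. A \textit{Mix} \cite{chaum} resists this attack by delaying packets, and sometimes by dropping packets or adding dummy ones. Many designs exist, including pool Mixes \cite{pool}, Stop-and-Go Mixes \cite{sg} and Loopix \cite{loopix}. They are commonly compared by the entropy that they leave to the eavesdropper \cite{sd}, \cite{diaz}.

The weaknesses of particular designs are well studied. Long observation defeats the usual Mixes \cite{kap}, \cite{sda}, \cite{lsda}. Delay distributions have been tuned against the least-squares attack \cite{oya}, and batch Mixes have been analyzed as queues \cite{aktas}. The anonymity trilemma \cite{das} gives necessary conditions on latency and bandwidth for strong anonymity.

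Optimal strategies are known only in special models. Bounds for a delay-limited Mix with Poisson inputs appear in \cite{va}, and a throughput-anonymity trade-off for Poisson schedules in \cite{vht}. Memory-limited Mixes are optimized in \cite{vm} and \cite{mv}. Related leakage problems have been solved for a battery with i.i.d.\ demand \cite{lkm} and for the padding of a single object \cite{reed}. Our starting point is the work of Ghaderi and Srikant \cite{gs}. For two inputs and two outputs, they obtain perfect anonymity by transmitting only when both flows have a packet waiting. They leave open the multiple input-multiple output Mix. With many links, one generally cannot keep all routings plausible, and the Mix must choose which ones to give up. So we ask: how much anonymity is achievable under a deadline, for any number of links and any traffic, and which strategy achieves it?

We answer this question up to a doubly logarithmic factor in the deadline. We assume that the Mix knows the prior on routings and that the traffic is independent of the routing, and we measure the entropy of the whole routing. Call two routings confusable if some output pattern could be produced under both. Every Mix leaks at least $\E\log(1/p)$ bits, where $p$ is the prior probability of the routings confusable with the true one. Our main result is that one online strategy comes within a factor $1+\epsilon$ of this bound, plus $1/N$ bits, on every traffic pattern. It needs a deadline that is longer by a factor $O(\epsilon^{-1}\log\log(MNt))$, for $N$ inputs, $M$ outputs and $t$ slots. If a bounded number of drops or dummies per window is allowed, its average overhead is larger by a factor of the same order. For lossless Mixes and fixed $\epsilon$, we show that the increase in the deadline is optimal up to a triple logarithm. The strategy enumerates the possible routings, so the result concerns what is achievable rather than what is cheap to compute.

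Several ingredients come from other areas. Bounds in terms of the probability of a ball go back to the theory of $\epsilon$-entropy \cite{pr}. Causal quantizers with bounded error come within one bit per sample of the $\epsilon$-entropy \cite{cont}, but a loss per sample is too large here, because the whole secret has at most $N\log M$ bits. The idea of following a public prediction, and leaking only when it fails, appears in the median mechanism \cite{rr} and in predictive timing mitigation \cite{azm}. Our rule for giving up routings is an entropy analogue of Seymour's region-growing argument \cite{seymour}. Our transmission rule extends that of \cite{gs} from two routings to a shrinking set of them.

Section \ref{mimo} gives the model, the bound and the universal strategy. Section \ref{two} treats two outputs. There we show that the longer deadline is necessary, and we compare the universal strategy with conventional Mixes under Bernoulli traffic. Section \ref{conc} concludes.

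\section{Multiple Input-Multiple Output Mix}\label{mimo}
Time is slotted. In slot $t\ge1$, input $i\in\{1,\dots,N\}$ receives $X_i(t)\in\{0,1\}$ packets. The process $X$ may have any law, and in particular may be a fixed sequence. A \textit{routing} is a map $s$ from the inputs to the outputs $\{1,\dots,M\}$. The true routing $S$ is independent of $X$ and has a prior $\mu$ with support $\Omega$. For an interval of integers $[u,v]$, let
\[
A_j^s[u,v]=\sum_{w=\max\{u,1\}}^{v}\ \sum_{i:\,s(i)=j}X_i(w)
\]
be the number of packets that arrive for output $j$ under routing $s$. Let $G_j(t)$ be the number of packets sent on output $j$ in slot $t$, and define $G_j[u,v]$ in the same way. In each slot, arrivals precede departures. Output capacities are treated in Remark \ref{cap}.

For integers $T\ge1$ and $b\ge0$, a \textit{$(T,b)$-strategy} obeys the following constraints.
\begin{enumerate}[(i)]
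\item A packet that arrives in slot $v$ is either dropped or sent on its output in one of the slots $v,\dots,v+T$.
\item For each output and each window of $T$ consecutive slots, at most $b$ of the packets arriving for it in the window are dropped, and at most $b$ dummy packets are sent on it in the window.
\end{enumerate}
We call $T$ the \textit{deadline}. A strategy with $b=0$, which has neither drops nor dummies, is \textit{lossless}. A strategy knows $S$ and may use private randomness. It is \textit{online} if its decisions up to slot $t$ do not depend on later arrivals. Unless stated otherwise, strategies may know the future.

The eavesdropper, Eve, knows the strategy and observes $X^{(t)}$ and $G^{(t)}$, the histories of $X$ and $G$ up to slot $t$. Logarithms are in base $2$.

\begin{definition}
The anonymity of a strategy $\psi$ at time $t$ is $H(S|X^{(t)},G^{(t)})$. Its leakage is
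\[
L^\psi(t)=H(S)-H(S|X^{(t)},G^{(t)}).
\]
\end{definition}
For two inputs, two outputs and two routings, the limit of the anonymity is the measure used in \cite[Sec.~III]{gs}.

\subsection{A Bound for Every Mix Strategy}
Fix $T$, $b$ and the traffic $X^{(t)}$. An output pattern for slots $1,\dots,t$ is \textit{admissible} for a routing $s$ if it is the beginning of a schedule that obeys (i) and (ii) under $s$, for some continuation of the traffic.

\begin{definition}
Two routings are confusable at time $t$ if some output pattern is admissible for both. Let $B_t(s)$ be the set of routings confusable with $s$. The exposure is
\[
\Ex_t(T,b)=\E\log\frac{1}{\mu(B_t(S))},
\]
where the expectation is over $S$ and $X$.
\end{definition}
Confusability is reflexive and symmetric, but it need not be transitive. Routings that are confusable at time $t$ are confusable at all earlier times.

\begin{proposition}\label{conv}
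Every $(T,b)$-strategy $\psi$ satisfies $L^\psi(t)\ge\Ex_t(T,b)$.
\end{proposition}
\begin{proof}
The leakage is the expected relative entropy of Eve's posterior with respect to $\mu$. If the posterior has support $Q$, this relative entropy is at least $\log(1/\mu(Q))$. The observed pattern is admissible for every member of $Q$, so $Q\subseteq B_t(S)$.
\end{proof}

The universal strategy uses confusability only through the next lemma.
\begin{lemma}\label{count}
Let $s$ and $s'$ be confusable at time $t$, and let $u\le v\le t-T$. Then, for every $j$,
\[
A_j^s[u,v]\le A_j^{s'}[u-T,v+T]+2b\Big\lceil\frac{v-u+1+T}{T}\Big\rceil .
\]
\end{lemma}
\begin{proof}
Let $G$ be admissible for both, and let $z$ denote the ceiling above. Under $s$, all but at most $bz$ of the packets arriving in $[u,v]$ are sent in $[u,v+T]$. Hence $A_j^s[u,v]\le G_j[u,v+T]+bz$. Under $s'$, all but at most $bz$ of the transmissions in $[u,v+T]$ carry packets that arrived in $[u-T,v+T]$.
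\end{proof}

\subsection{Structure of the Universal Mix Strategy}\label{struct}
Fix an integer $m\ge1$ and put $D=8mT$. The Mix maintains a \textit{candidate set} $Q\subseteq\Omega$ that contains $S$, starting from $Q=\Omega$. In each slot it first shrinks $Q$ by answering some yes/no questions about $S$. It then chooses transmissions that suit all remaining candidates. Thus Eve learns nothing beyond the answers.

The questions must separate candidates whose arrival counts differ greatly. There are many places to draw the dividing line, and a poor choice separates routings that another strategy could have kept confusable forever. The rule below finds a line for which most of the answer would have been leaked anyway.

\subsubsection{Shrinking the candidate set}
In slot $t$, after the arrivals, the Mix runs one \textit{test} for each triple $(j,u,k)$ with
\[
1\le j\le M,\qquad 1\le u\le t-D,\qquad 1\le k\le Nt,
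\]
in lexicographic order. For a given test, put $\beta=2b\lceil(t-u+1+D)/T\rceil$ and, for $0\le r\le 8m$,
\[
F_r=\{s\in\Omega:\ A_j^s[u-D+rT,\ t-rT]\ge k+r\beta\}.
\]
These sets decrease with $r$. By Lemma \ref{count},
\begin{equation}\label{step}
s\in F_{r+1},\ \ s'\in B_t(s)\cap\Omega\quad\Longrightarrow\quad s'\in F_r .
\end{equation}
Let $\nu=\mu(\,\cdot\,|Q)$ for the current set $Q$. For $0\le i\le2m$, define
\[
R_i=\begin{cases}F_{4m+2i}&\text{if }\nu(F_{4m})\le1/2,\\ \Omega\setminus F_{4m-2i}&\text{otherwise,}\end{cases}
\]
and $p_i=\nu(R_i)$. Then $R_0\supseteq\dots\supseteq R_{2m}$ and $p_0\le1/2$. With $\tau_t=(2MNt)^{-8}$, the Mix selects an index $i$ as follows.
\begin{enumerate}[(a)]
\item If $p_{2m}\le\tau_t$, it takes $i=2m$.
\item Otherwise, it takes the smallest odd $i$ that maximizes $\log p_{i-1}/\log p_{i+1}$ among odd indices.
\end{enumerate}
The \textit{answer} to the test is the bit $\mathbf 1\{S\in R_i\}$. The Mix removes from $Q$ all routings that would give the other answer. Let $Q_t$ be the candidate set after the tests of slot $t$, with $Q_0=\Omega$.

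\subsubsection{Choosing the transmissions}
For each output $j$ and each candidate $s$, the Mix simulates a FIFO queue with arrivals $A_j^s$, from which up to $G_j(t)$ packets are served in slot $t$. The queue of $S$ is the real one. There are two versions of the strategy.

\textit{Eager version:} $G_j(t)$ is the length of the shortest queue among $s\in Q_t$. After this service, every queue drops its remaining packets that arrived in slot $t-3D$. No dummies are sent.

\textit{Lazy version:} $G_j(t)$ is the maximum, over $s\in Q_t$, of the number of packets in the queue of $s$ that arrived in slot $t-2D$. If the real queue has fewer than $G_j(t)$ packets, dummies make up the difference. Nothing is dropped, and no packet waits more than $2D$ slots.

For the double input-double output Mix, as long as both routings are candidates, the eager version is the strategy of \cite[Sec.~III-A]{gs}.

\subsection{Performance of the Universal Mix Strategy}
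The following proposition is the main result of the paper.
\begin{proposition}\label{main}
Let $\psi^*$ be either version of the above strategy, and let
\[
\alpha_t=\big(8\log(2MNt)\big)^{1/m}.
\]
For every prior $\mu$, every traffic process independent of $S$, and every $t$,
\begin{equation}\label{mainbound}
L^{\psi^*}(t)\le\alpha_t\,\Ex_t(T,b)+1/N .
\end{equation}
Moreover, the following hold on every sample path.
\begin{enumerate}
\item If $b=0$, the eager version is lossless and has deadline $8mT$.
\item In general, the eager version has deadline $24mT$ and drops at most $50mbt/T$ packets per output in the first $t$ slots.
\item The lazy version has deadline $16mT$ and sends at most $50mbt/T$ dummies per output in the first $t$ slots.
\end{enumerate}
\end{proposition}

For $0<\epsilon\le1$ and a horizon $t$, some $m=O(\epsilon^{-1}\log\log(4MNt))$ gives $\alpha_t\le1+\epsilon$. By Proposition \ref{conv}, we then have
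\[
L^{\psi^*}(v)\le(1+\epsilon)L^\psi(v)+1/N
\]
for all $v\le t$ and all $(T,b)$-strategies $\psi$, including those that know the future. For $b>0$, note that $\psi$ has a budget in every window, whereas the overhead of $\psi^*$ is bounded on average from time zero. The strategy $\psi^*$ depends only on $\mu$, $T$, $b$ and $m$. Its number of operations in slot $t$ is polynomial in $M$, $N$, $t$, $m$ and $|\Omega|$.

The choice in rule (b) is explained by the next lemma, which is proved in the Appendix. Call a value $w$ of a discrete random variable $W$ \textit{compatible} with an event $R$ if $P(R,\,W=w)>0$.

\begin{lemma}\label{cut}
Let $R_-\supseteq R\supseteq R_+$ be events with probabilities $1/2\ge p_-\ge p\ge p_+>0$. Suppose that no value of $W$ is compatible with both $R_+$ and $R^c$, and that none is compatible with both $R$ and $R_-^c$. Then
\[
I(\mathbf 1_R;W)\ \ge\ \frac{\log p_-}{\log p_+}\,H(\mathbf 1_R).
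\]
\end{lemma}
The ratio in this bound does not depend on $W$. The Mix can therefore maximize it even when $W$ depends on future traffic.

\begin{proof}[Proof of Proposition \ref{main}]
We first bound the leakage. Fix $t$ and condition on $X^{(t)}$. Given $S$, draw a routing $W$ from $\mu(\,\cdot\,|B_t(S))$. Then
\begin{equation}\label{witness}
I(S;W)\le\E\,D_{\rm KL}(P_{W|S}\,\|\,\mu)=\E\log\frac1{\mu(B_t(S))}.
\end{equation}

Let $Y=(Y_1,Y_2,\dots)$ list the answers up to slot $t$. It is a function of $S$. Consider the $q$-th test, run in slot $v\le t$, and condition on the earlier answers $Y^{(q-1)}=y$. This fixes $Q$, the sets $R_i$ and the selected index, and $S$ has conditional law $\nu$.

In case (a), since the binary entropy of $p$ is at most $2\sqrt p$,
\[
H(Y_q|Y^{(q-1)}=y)\le2\sqrt{\tau_v}.
\]
In case (b), the $m$ ratios $\log p_{i-1}/\log p_{i+1}$ with $i$ odd have product
\[
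\frac{\log p_0}{\log p_{2m}}\ge\frac1{\log(1/\tau_v)}=\alpha_v^{-m}.
\]
So the selected ratio is at least $1/\alpha_v\ge1/\alpha_t$. Applying (\ref{step}) twice shows that no routing in $\Omega$ is confusable with both a member of $F_{r+2}$ and a member of $\Omega\setminus F_r$. Hence, under either definition of the sets $R_i$, none is confusable with both a member of $R_{i+1}$ and a member of $\Omega\setminus R_i$. Since $W$ is always confusable with $S$, Lemma \ref{cut} applies to the conditional law of $(S,W)$, with the sets $R_{i-1},R_i,R_{i+1}$. It gives
\[
H(Y_q|Y^{(q-1)}=y)\le\alpha_t\,I(Y_q;W|Y^{(q-1)}=y).
\]

There are at most $MNv^2$ tests in slot $v$. Averaging over $y$ and using the chain rule, we obtain
\begin{align*}
H(Y)&\le\alpha_tI(Y;W)+\sum_{v\ge1}\frac{2MNv^2}{(2MNv)^4}\\
&\le\alpha_tI(S;W)+1/N .
\end{align*}
The transmissions are determined by the traffic and the answers, so $L^{\psi^*}(t)\le H(Y|X^{(t)})$. Using (\ref{witness}) and averaging over the traffic proves (\ref{mainbound}).

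Next, we bound the delay and the overhead. Fix an output and omit its index. Put
\[
\sigma(\ell)=16mb\lceil\ell/T\rceil,\qquad \kappa=50mb/T .
\]
Since $T\le D/8$, we have
\begin{equation}\label{slack}
\sigma(\ell)\le\kappa\ell'\quad\text{whenever }\ell'\ge D\text{ and }\ell\le3\ell' .
\end{equation}
We claim that, for all $s,s'\in Q_t$ and $1\le u\le t-D$,
\begin{equation}\label{close}
A^s[u,t-D]\le A^{s'}[u-D,t]+\sigma(t-u+1+D).
\end{equation}
Take $k=A^{s'}[u-D,t]+1$. If $k>Nt$, the claim is trivial. Otherwise, consider the test with these values of $u$ and $k$. After it, the candidate set lies either inside or outside some $F_r$. Since $s'\notin F_0$, it lies outside. Hence $s\notin F_{8m}$, which is (\ref{close}).

For the eager version, we show by induction on $t$ that
\begin{equation}\label{eager}
G[1,t]\ge A^s[1,t-D]-\kappa t\quad\text{for all }s\in Q_t .
\end{equation}
This is trivial for $t\le D$. Let $t>D$, and let $s'\in Q_t$ have the shortest queue in slot $t$. This queue is emptied in slot $t$. It has used all the service offered so far, because $s'$ has always been a candidate.

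If it has never dropped a packet, then $G[1,t]=A^{s'}[1,t]$. In this case (\ref{eager}) follows from (\ref{close}) with $u=1$, since $\sigma(t+D)\le\kappa t$ by (\ref{slack}).

Otherwise, let $w$ be the last slot in which it dropped a packet, so that $3D<w<t$. By the FIFO rule, at the end of slot $w$ it held exactly its arrivals from $[w-3D+1,w]$. By (\ref{close}) with $u=w-2D+1$, and by (\ref{slack}),
\begin{align*}
G[w+1,t]&=A^{s'}[w-3D+1,t]\\
&\ge A^s[w-2D+1,t-D]-\kappa(t-w+D).
\end{align*}
The induction hypothesis at time $w-D$ gives
\[
G[1,w-D]\ge A^s[1,w-2D]-\kappa(w-D).
\]
Adding the two inequalities proves (\ref{eager}).

Suppose that the real queue drops a packet in slot $t$. Then the packets served or dropped so far are exactly those that arrived by slot $t-3D$. The number of drops so far is therefore $A^S[1,t-3D]-G[1,t]\le\kappa t$. If $b=0$, nothing is dropped, and (\ref{eager}) says that every packet leaves within $D$ slots. This proves statements 1 and 2.

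For the lazy version, we show by induction that
\begin{equation}\label{lazy}
G[1,t]\le A^s[1,t-D]+\kappa t\quad\text{for all }s\in Q_t .
\end{equation}
This holds at $t=0$, and the step is immediate if $G(t)=0$. Otherwise, let $s'$ attain the maximum that defines $G(t)$. Let $w\ge0$ be the last slot before $t$ at the end of which the queue of $s'$ was empty. Then $w<t-2D$. In slots $w+1,\dots,t$, this queue uses all the service offered, and it serves exactly its arrivals from $[w+1,t-2D]$. Apply (\ref{close}) at time $t-D$, with $u=w+1$ and with $s$ and $s'$ exchanged. Together with (\ref{slack}), this gives
\begin{align*}
G[w+1,t]&=A^{s'}[w+1,t-2D]\\
&\le A^s[w+1-D,t-D]+\kappa(t-w).
\end{align*}
Adding the hypothesis at time $w$ proves (\ref{lazy}). If a dummy is sent in slot $t$, the real queue is emptied in that slot. The number of dummies so far is then $G[1,t]-A^S[1,t]\le\kappa t$. This proves statement 3.
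\end{proof}

\begin{remark}\label{cap}
Suppose that an output has capacity $c$ and that no routing sends more than $c$ inputs to it, as in both Mixes of \cite{gs}. The lazy version never exceeds this capacity. For the eager version, pass the transmissions through a FIFO link of rate $c$. The new pattern is a function of the old one, so the leakage does not increase. The $k$-th delivered packet now leaves at $d'_k=\max\{d_k,d'_{k-c}+1\}$, where $d_k$ is its old departure slot. It arrived at least one slot after the $(k-c)$-th, so by induction it still meets the deadline.
\end{remark}

\begin{remark}
The proofs do not require that each packet be counted on only one output, so they extend to layered networks. Let every path consist of one link from each of $h$ layers, let $S$ specify the paths, and let Eve watch all links. Treat each link as an output, and let $A_j^s$ count the packets that use link $j$ by their time of entry into the network. Proposition \ref{conv} then bounds every lossless network strategy with end-to-end deadline $T$. Conversely, a central controller can run the eager version with $b=0$, serve packets in order of entry, and postpone the schedule of layer $\ell$ by $(\ell-1)(D+1)$ slots. Every packet then reaches each link before it is due to cross it. This attains (\ref{mainbound}) with end-to-end deadline $h(8mT+1)$.
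\end{remark}

\section{Multiple Input-Double Output Mix}\label{two}
In this section $M=2$, and all strategies are lossless.

\subsection{Mix under worst-case traffic}
One might hope to remove the dependence of $\alpha_t$ on the size of the system. This is impossible, even for an online Mix that knows the law of the traffic.

\begin{proposition}\label{lower}
Let $C\ge1$, $T\ge1$ and $a\ge2$ be integers. There are a Mix with two outputs and $N\le2^{2a^{C+2}}$ inputs, a prior, a traffic process independent of $S$, and a time $t\le2(C+1)TN$ such that
\begin{enumerate}
\item some $(T,0)$-strategy leaks at most $2C$ bits by time $t$, so that $\Ex_t(T,0)\le2C$;
\item every online $(CT,0)$-strategy leaks at least $a-\log(C+2)$ bits by time $t$.
\end{enumerate}
\end{proposition}

Thus, when the deadline is stretched by a fixed factor $C$, the leakage can exceed the exposure by a factor of order $(\log N)^{1/(C+2)}$. This has the same form as $\alpha_t$.

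Now suppose that, for a fixed integer $c$, a stretch $C$ allows leakage at most $c(\Ex_t(1,0)+1)$ on all instances with $MNt\le n$. The instance with $T=1$ and $a=c(2C+1)+C+2$ violates this guarantee, and it has $\log\log(MNt)=O(C\log(C+1))$. Hence
\[
C=\Omega(\log\log n/\log\log\log n).
\]

\begin{proof}[Proof of Proposition \ref{lower}]
Let $K=C+1$. Take a rooted tree of depth $K$ in which every node of depth $\theta-1$ has $2^{a^{\theta+1}}$ children, for $1\le\theta\le K$. There is one input for each leaf, and one extra input that receives a packet in every slot. So $N\le2^{2a^{K+1}}$. The secret $S$ is a uniformly chosen leaf. It is routed to output $1$, and all other inputs are routed to output $2$.

Mark each non-root node independently with probability $1/a$. We count a node among its own ancestors, and call it \textit{live} if all its non-root ancestors are marked. Let $d(s,x)$ be the depth of the deepest common ancestor of $s$ and $x$, and let $\ell(s,x)$ be the depth of their deepest live common ancestor.

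Time is divided into rounds, one for each leaf $x$, in depth-first order, and $t$ is the end of the last round. Each round has $2KT$ slots, numbered from $0$. In round $x$, each leaf input $s$ receives one packet, in slot $\ell(s,x)T$. The traffic up to the end of round $x$ depends only on the marks of the ancestors of $x$ and of earlier leaves.

First, consider a Mix that knows the future. It can read $h=\ell(S,S)$ from the traffic. Let $V$ be the ancestor of $S$ of depth $\max\{h-1,0\}$. Since $\ell(S,x)=\min\{h,d(S,x)\}$, we have $d(V,x)\in\{\ell(S,x)-1,\ell(S,x)\}$. In round $x$, the Mix transmits on output $1$ in slot $(d(V,x)+1)T$. The delay is $0$ or $T$. On output $2$ it uses
\[
G_2[1,v]=\sum_{w\le v}\sum_iX_i(w)-G_1[1,v]-1,\qquad v\ge1.
\]
At most one packet waits for output $1$ at any time, and a packet arrives for output $2$ in every slot. Hence
\[
A_2^S[1,v-1]\le G_2[1,v]\le A_2^S[1,v],
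\]
so this is a valid schedule with delay at most $1$.

Both outputs are determined by $V$ and the traffic, so the leakage is at most $H(V)$. Describe $V$ by its depth and its path from the root. Since $P(h\ge\theta)=a^{-\theta}$,
\[
H(V)\le\log K+\sum_{\theta=1}^{K-1}P(h\ge\theta+1)\,a^{\theta+1}\le2C .
\]

Next, consider an online strategy with deadline $CT$. Each packet for output $1$ leaves in the round in which it arrives. Call a leaf $x$ \textit{flagged} if it is live and output $1$ is silent in slots $0,\dots,KT-1$ of round $x$. If $S$ is live, then $S$ is flagged, because in its own round its packet arrives in slot $KT$. If $x$ is flagged, then $d(S,x)\ge1$, because a packet arriving in slot $0$ must leave by slot $CT<KT$.

Let $Z$ be the first flagged leaf, if there is one. Eve can compute $Z$, since $x$ is live exactly when $\ell(x,x)=K$. Put $\Theta=d(S,Z)$, with $\Theta=0$ if no leaf is flagged. Given $Z$ and $\Theta=\theta\ge1$, the secret is confined to a fraction at most $2^{-a^{\theta+1}}$ of the leaves. Since $H(S|Z)\le H(\Theta)+H(S|Z,\Theta)$, the leakage is at least
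\begin{equation}\label{info}
I(S;Z)\ge\sum_{\theta=1}^Ka^{\theta+1}P(\Theta=\theta)-\log(K+1).
\end{equation}

Let $x$ and $s$ be leaves with $d(s,x)=\theta\ge1$, where $x$ is not later than $s$. Because the strategy is online, the event $\{S=s,Z=x\}$ is determined by $S$, the randomness of the Mix, and the marks of the ancestors of $x$ and of earlier leaves. The $K-\theta$ deepest ancestors of $s$ are not among these nodes. On this event, the other non-root ancestors of $s$ are marked, because $x$ is live. Therefore
\[
P(S=s,\,Z=x,\,s\text{ live})=a^{\theta-K}P(S=s,\,Z=x).
\]
Whenever $S$ is live, $(Z,S)$ is such a pair. Summing over the pairs gives
\[
a^{-K}=P(S\text{ live})\le\sum_{\theta=1}^Ka^{\theta-K}P(\Theta=\theta).
\]
So the sum in (\ref{info}) is at least $a$, as required.
\end{proof}

\subsection{Mix under Bernoulli traffic}
Now let the inputs be independent i.i.d.\ Bernoulli processes of rate $\lambda\in(0,1)$. Let each input be routed to either output with probability $1/2$, independently of the others. Then $H(S)=N$.

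Call a strategy \textit{destination-blind} if, given the traffic, the departure slots of the individual packets are independent of $S$. Timed, pool and Stop-and-Go Mixes, truncated to meet a deadline, are of this kind. So are the delay filters of \cite{oya}. Below, $c$ denotes positive constants that depend only on $\lambda$ and may change from line to line.

\begin{proposition}\label{bern}
In this model, the following hold for all $N$, $T$, $t$ and $0<\delta<1$.
\begin{enumerate}
\item Against any destination-blind $(T,0)$-strategy, after $c\delta^{-4}NT^2$ slots, Eve can guess the destinations of the inputs with an expected fraction of errors at most $\delta$.
\item Against any $(T,0)$-strategy, she can do so after $c\delta^{-4}N^2T^2$ slots.
\item $\Ex_t(T,0)\le c\big(t/(NT^2)+\log(N+1)\big)$.
\end{enumerate}
\end{proposition}

Fix $\lambda$ and a deadline $T\ge8$, and let $N\to\infty$. Run the eager version with $m=1$, $b=0$ and $\lfloor T/8\rfloor$ in place of $T$. It meets the deadline $T$. By Propositions \ref{main} and \ref{bern}, it leaks only $o(N)$ of the $N$ bits as long as $t=o(N^2/\log N)$. In contrast, every lossless destination-blind Mix with the same deadline is broken in $O(N)$ slots. By statement 2, no lossless strategy outlasts the universal one by more than a logarithmic factor.

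The attack in the proof combines the packet-count comparison of \cite{bsv} with linear reconstruction as in \cite{lsda}, \cite{dn}.

\begin{proof}[Proof of Proposition \ref{bern}]
Let $\xi_i=1$ if $S(i)=1$, and $\xi_i=-1$ otherwise. Let $q_i(v)\le T$ be the number of packets of input $i$ in the Mix at the end of slot $v$, and put $e(v)=\sum_i\xi_iq_i(v)$. Then $\E\,e(v)^2\le\Gamma$, where $\Gamma=N^2T^2$ for any strategy. For a destination-blind strategy we can take $\Gamma=NT^2$, since the $q_i(v)$ are jointly independent of $\xi$. We prove statements 1 and 2 together by showing that $c\delta^{-4}\Gamma$ slots suffice.

Take $2n$ consecutive blocks of $\ell$ slots, with $n\ge N$. Let $\Xi_{ri}$ be the number of arrivals on input $i$ in block $2r-1$ minus the number in block $2r$. Let $z_r$ be the corresponding difference for $G_1-G_2$. Eve knows the matrix $\Xi$ and the vector $z$. Conservation of packets gives $z=\Xi\xi+\eta$, where
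\[
\eta_r=e((2r-2)\ell)-2e((2r-1)\ell)+e(2r\ell).
\]
Hence $\E\|\eta\|^2\le16n\Gamma$.

The entries of $\Xi$ are i.i.d., with mean zero, variance $\gamma=2\lambda(1-\lambda)\ell$ and sub-Gaussian norm $O(\sqrt\ell)$. An $n\times N$ matrix with independent centered entries of sub-Gaussian norm at most $K$ has operator norm $O(K(\sqrt n+\sqrt N+x))$ with probability at least $1-2e^{-x^2}$, for every $x>0$ \cite[Thm.~4.4.5]{versh}. So $\E\|\Xi\|^2\le cn\ell$.

Eve guesses the signs of $\hat\xi=\Xi^\top z/(n\gamma)$. We have
\[
\hat\xi-\xi=\Big(\frac{\Xi^\top\Xi}{n\gamma}-I\Big)\xi+\frac{\Xi^\top\eta}{n\gamma}.
\]
Given $\xi$, each coordinate of the first term is an average of $n$ independent centered variables of variance at most $N-1+\E\,\Xi_{11}^4/\gamma^2\le cN$. By the Cauchy--Schwarz inequality, the second term has expected norm at most $c\sqrt{\Gamma/\ell}$. A wrong guess requires $|\hat\xi_i-\xi_i|\ge1$. So the expected fraction of errors is at most
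\[
\frac{\E\|\hat\xi-\xi\|}{\sqrt N}\le c\bigg(\sqrt{\frac Nn}+\sqrt{\frac{\Gamma}{N\ell}}\bigg).
\]
This is at most $\delta$ for some $n\le cN/\delta^2$ and $\ell\le c\Gamma/(N\delta^2)$. The attack uses $2n\ell\le c\delta^{-4}\Gamma$ slots.

For statement 3, we give each routing a label, depending on the traffic, such that routings with equal labels are confusable. If $\Lambda$ is the label of $S$, it follows that
\[
\Ex_t(T,0)\le H(\Lambda|X^{(t)})\le H(\Lambda).
\]

Let $\Delta=\lambda NT/8$, and let $n_1$ be the number of inputs that a routing sends to output $1$. Call the routing \textit{good} if each output receives at least $\Delta$ packets in every window of $T$ slots inside $[1,t]$. Bounding first the probability that $n_1\notin[N/4,3N/4]$, and then applying the Chernoff bound to each window, we get
\begin{equation}\label{bad}
P(S\text{ is not good})\le2e^{-N/8}+2te^{-\lambda NT/32}.
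\end{equation}
A routing that is not good is its own label. The label of a good routing $s$ consists of $n_1$ and a description of the path
\[
U(v)=A_1^s[1,v]-\lambda n_1v,\qquad 0\le v\le t,
\]
that is accurate to within $\Delta/2$.

If good routings $s$ and $s'$ have the same label, their cumulative counts differ by at most $\Delta$ on both outputs. So, for $T\le v\le t$,
\[
A_j^s[1,v-T]\le A_j^s[1,v]-\Delta\le A_j^{s'}[1,v],
\]
and the same holds with $s$ and $s'$ exchanged. The pattern $G_j[1,v]=\min\{A_j^s[1,v],A_j^{s'}[1,v]\}$ is therefore admissible for both.

It remains to describe $U$ with few bits. Keep $U$ constant after time $t$, and cut time into blocks of length $2^k$, where $NT^2\le2^k<2NT^2$. At level $r$, a block is divided into $2^r$ equal parts. For each block, let $\rho$ be the least level at which $U$ stays within $\Delta/4$ of its starting value on every part, with $\rho=k$ if no level below $k$ has this property. Record $\rho$ and the increments of $\lfloor4U/\Delta\rfloor$ over the $2^\rho$ parts. This determines $U$ to within $\Delta/2$.

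Each recorded increment has absolute value at most $1$ if $\rho<k$, and at most $4N/\Delta+1\le c$ if $\rho=k$. So a prefix code needs at most $c2^\rho$ bits for the block. For $r<k$, Hoeffding's maximal inequality \cite{hoeff} gives
\begin{align*}
P(\rho>r)&\le2^{r+1}\exp\Big(-\frac{2(\Delta/4)^2}{N2^{k-r}}\Big)\\
&\le2^{r+1}\exp(-\lambda^22^r/1024).
\end{align*}
Hence $\E\,2^\rho\le c$, and
\[
H(\Lambda)\le1+NP(S\text{ is not good})+\log(N+1)+c\Big\lceil\frac t{NT^2}\Big\rceil .
\]
By (\ref{bad}), the second term is at most $c+ct/(NT^2)$. This proves statement 3.
\end{proof}

\section{Conclusions}\label{conc}
For a known prior and traffic independent of the routing, the least leakage of a lossless Mix is governed by the prior probability of the routings confusable with the true one. No strategy leaks less than the resulting exposure. One online strategy nearly attains it on every traffic pattern, with a doubly logarithmic stretch of the deadline, and almost all of this stretch is necessary. For Bernoulli traffic and two outputs, scheduling by destination extends the duration of anonymity from at most linear to nearly quadratic in the number of users.

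Three questions remain open. The first is whether a strategy with running time polynomial in $N$ can give similar guarantees for natural priors. The second is whether one can compete with Mixes whose drops and dummies are limited only on average. The third is the triple-logarithmic gap between Propositions \ref{main} and \ref{lower}.

\appendices
\section{}
\begin{proof}[Proof of Lemma \ref{cut}]
The claim does not depend on the base of the logarithm, so we use nats. Write $p=e^{-u}$, $p_-=pe^{x}$ and $p_+=pe^{-y}$, where $0\le x\le u$ and $y\ge0$. We must show that
\begin{equation}\label{goal}
\frac{I(\mathbf 1_R;W)}{H(\mathbf 1_R)}\ge\frac{u-x}{u+y}.
\end{equation}
The function $-(1-p)\ln(1-p)$ is concave, is at most $p$, and equals $p\ln2$ at $p=0$ and at $p=1/2$. Therefore
\begin{equation}\label{hb}
p(u+\ln2)\le H(\mathbf 1_R)\le p(u+1).
\end{equation}

First, suppose that $y\ge1$. Let $\mathcal W$ be the set of values compatible with $R$. None of them is compatible with $R_-^c$, so $P(W\in\mathcal W)\le p_-$. Given $R$, the variable $W$ lies in $\mathcal W$. Hence
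\[
I(\mathbf 1_R;W)\ge p\,D_{\rm KL}(P_{W|R}\,\|\,P_W)\ge p\ln\frac1{p_-}=p(u-x).
\]
Now (\ref{goal}) follows from the upper bound in (\ref{hb}).

Next, suppose that $y<1$. Define
\[
f(a,c)=a\ln(1+c/a)+c\ln(1+a/c),
\]
with $f=0$ if $ac=0$. Then
\[
H(\mathbf 1_R|W)=\sum_wf\big(P(R^c,W=w),\,P(R,W=w)\big).
\]
Only values compatible with both $R$ and $R^c$ contribute. By hypothesis, these values occur only on $R_-\setminus R_+$. The function $f$ is nondecreasing in each argument. It is also concave and homogeneous of degree one, and hence superadditive. So, with $g=1-e^{-y}$,
\[
H(\mathbf 1_R|W)\le f(p_--p,\ p-p_+)=p\,f(e^x-1,\ g).
\]
The first term of $f(e^x-1,g)$ is at most $g$. The second term increases with $g$ and equals $x$ at $g=1$. Thus $H(\mathbf 1_R|W)\le p(x+g)$.

Since $y<1$, we have $g<1-1/e<\ln2$. Also $g\le y$ and $x\le u$. By the lower bound in (\ref{hb}),
\[
\frac{H(\mathbf 1_R|W)}{H(\mathbf 1_R)}\le\frac{x+g}{u+\ln2}\le\frac{x+g}{u+g}\le\frac{x+y}{u+y},
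\]
which is equivalent to (\ref{goal}).
\end{proof}

\end{document}
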